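# The Complexity of Linear Quadratic Optimal Control Problems with a Single State Constraint of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider continuous-time convex linear quadratic problems with rational data, unit control weight, and one affine state constraint, which has finite order and is inactive at the initial time. The dimensions and the order of the constraint are part of the input. Let $\rho$ bound the horizon, the matrices of the dynamics and running cost, and the growth rate of the Markov parameters of the constraint. For a scalar control, the last bound amounts to a bound on the zeros of a transfer function. We prove that the number of interior arcs of depth greater than $2^{-k}$ is polynomial in $k$, $\rho$ and the bit length of the data. A feasible control within $2^{-k}$ of the optimal one in $L^2$ can be computed in time polynomial in the same quantities. Junction times may be infinitely many, and strict complementarity may fail. Without the bound on the Markov parameters, approximating the optimal value is NP-hard, even for a scalar control and a first-order constraint.

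**Key-words:** Optimal control, higher-order state constraints, junction times, alternative formulation, disconjugacy, bit complexity.

## 1 Introduction

In discrete time, a convex linear quadratic problem with affine state constraints is a convex quadratic program, and can be solved in polynomial time [13]. In continuous time, a discretization with an algebraic convergence rate needs exponentially many unknowns to deliver $k$ digits. Shooting methods are much faster, but they must be given the sequence of arcs and touch points of the solution. This sequence is unknown in advance and may be infinite.

For a scalar control and a single constraint of order $q$, Bonnans and Hermant [3] characterized the well-posedness of the shooting algorithm, assuming finitely many junctions and strict complementarity. They found that the shooting Jacobian is singular whenever $q\ge3$ and there is a boundary arc. For such orders, touch points can accumulate, as shown by Robbins [17]; see also Milyutin [14], and [12] for a recent time-optimal example. Dontchev and Hager [8] proved algebraic error estimates for the Euler scheme with first-order constraints. Hager et al. [11] analyze $hp$ collocation for control constraints, and observe exponential convergence on a state constrained example when mesh points are placed at the junctions. Trélat and Mortari [18] obtain geometric convergence once a finite arc structure is supplied. Polynomial-time algorithms exist for analytic differential equations [4]. We know of none for state constrained problems whose cost is polynomial jointly in the dimension, the order and the number of digits.

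We give such an algorithm for linear quadratic problems with one state constraint, inactive at the initial time, and any number of controls. Its cost is also polynomial in a parameter $\rho$, which bounds the horizon and the rates of the free and constrained dynamics. It rests on a polynomial bound for the number of interior arcs that matter at a given accuracy. We also prove that the problem becomes NP-hard if the rate of the constrained dynamics is left unbounded. Thus a high order, which makes classical shooting ill-posed, does not obstruct efficient computation, whereas large zeros do. We make no attempt to obtain exponents of practical size.

The main difficulty is uniformity in $q$. We use local energy estimates, in the spirit of the compact support theorems of Bernis [2]. Their constants have size $q^{O(q)}$, so iterating them along the touch points gives only an exponential bound. We combine them with a comparison principle derived from Pólya's mean value theorem [16], so that each constant multiplies a length raised to a power at least $q$. Taking roots then gives polynomial bounds. The zero dynamics are handled by a disconjugacy argument for a system with jumps. The algorithm uses the ellipsoid method [10] and the idea of mesh coarsening from adaptive methods [6, 7].

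Section 2 states the results and reduces the problem to a scalar complementarity system. Section 3 counts the arcs, section 4 gives the algorithm, and section 5 proves the hardness result. Four auxiliary lemmas are collected in the appendix.

## 2 The Problem and its Alternative Formulation

For $u\in L^2(0,T;\mathbb R^m)$, let $y=y_u$, with values in $\mathbb R^n$, solve $\dot y=Ay+Bu$, $y(0)=y_0$. A star denotes transposition. We consider
$$
(\mathcal P)\qquad
\begin{aligned}
&\min_u\ \mathcal J(u):=\int_0^T\Big(\tfrac12|u|^2+\tfrac12y^*Qy+ly\Big)dt+\tfrac12y(T)^*Q_Ty(T)+l_Ty(T)\\
&\text{subject to } g(y(t)):=cy(t)-c_0\le0\quad\text{for all }t\in[0,T].
\end{aligned}
$$

**Assumptions**

**(A0)** The data are rational, of total bit length $N$. The matrices $Q,Q_T$ are symmetric and positive semidefinite.

**(A1)** We have $g(y_0)<0$, and the constraint has a finite *order* $q$. This is the least integer such that $\gamma:=cA^{q-1}B\ne0$, so that $q\le n$.

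**(A2)** An integer $\rho\ge1$ is given, with $T,\|A\|,\|B\|,\|Q\|\le\rho$.

**(A3)** The Markov parameters satisfy $|cA^{q-1+j}B|\le\rho^j|\gamma|$ for all $j\ge1$.

**Remark 2.1.** Every problem satisfying (A0)-(A1) satisfies (A2)-(A3) for some $\rho$. When $m=1$, these assumptions imply that the zeros of $c(s-A)^{-1}B$ have modulus at most $2\rho$. Conversely, if its zeros and poles have modulus at most $r$, then (A3) holds for $\rho\ge2nr$, by comparison with the series of $(1-r/s)^{-2n}$.

For instance, take a chain of unit masses and springs, forced at one end, with a bound on the position of the other end. The order is $q=n$ and there are no zeros. If $\|Q\|\le1$, we may take $\rho=O(n+T)$.

### 2.1 Statement of main results

We shall see that $(\mathcal P)$ has a unique solution $(\bar u,\bar y)$. An *interior arc* is a connected component of $\{t:g(\bar y(t))<0\}$, and its *depth* is the supremum of $-g(\bar y)$ on it. The letter $C$ denotes absolute constants, which may change from line to line. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_I$ for that of $L^2(I)$.

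**Theorem 2.1 (Number of arcs).** *Under (A0)-(A3), for every $k\ge1$, the solution has at most $(N\rho)^Ck^3$ interior arcs of depth greater than $2^{-k}$.*

**Theorem 2.2 (Polynomial-time solution).** *There is a deterministic algorithm which, given $k\ge1$, $\rho$ and a problem satisfying (A0)-(A3), computes in $(N+\rho+k)^C$ bit operations a piecewise polynomial control $u$, with rational coefficients and breakpoints, such that*
$$
g(y_u)\le0\ \text{ on }[0,T],\qquad \|u-\bar u\|\le2^{-k},\qquad \mathcal J(u)\le\mathcal J(\bar u)+2^{-k}.
$$

**Theorem 2.3 (Hardness without (A3)).** *It is NP-hard to approximate within $1$ the value of problems satisfying (A0)-(A2), even when $\rho=m=q=1$ and $Q=Q_T=0$.*

### 2.2 Alternative formulation

We call a quantity *moderate* if it is bounded by $2^{(N\rho)^C}$. We fix $h:=2^{-10}$. The time derivative is denoted by $D$, and $D^{-1}$ is integration from the left end of the interval under consideration. By induction on $j$,
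$$
|\kappa_j|\le2^{-j}\ \ (j\ge1)\quad\Longrightarrow\quad\Big(\mathrm{Id}+\sum_{j\ge1}\kappa_jD^{-j}\Big)^{-1}=\sum_{j\ge0}m_jD^{-j},\quad m_0=1,\ |m_j|\le1.\tag{1}
$$

Multiply the time and the cost by $\lambda:=\lceil8\rho^2T\rceil/T$. This divides $A$ and $B$ by $\lambda$ and leaves $Q$ unchanged. So we may assume that
$$
T\in\mathbb N,\quad T\le8\rho^3,\quad\|A\|,\|B\|\le\frac1{8\rho},\quad\|Q\|\le\rho,\quad|cA^{q-1+j}B|\le8^{-j}|\gamma|.\tag{2}
$$

Let $u_0$ be the unconstrained minimizer, $x_0:=-g(y_{u_0})$, and $\mathcal A\succeq\mathrm{Id}$ the Hessian of $\mathcal J$. With $Gu:=-\sum_{j\ge0}cA^{q-1+j}B\,D^{-j}u$, we have
$$
\mathcal J(u_0+u)=\mathcal J(u_0)+\tfrac12\langle\mathcal Au,u\rangle,\qquad-g(y_{u_0+u})=x_0+D^{-q}Gu.
$$
Applying (1) to controls proportional to $\gamma^*$ shows that $G$ has a right inverse of moderate norm.

For $0<a\le1$, let $\chi_a$ be the nondecreasing $C^{q-1}$ function which is a polynomial of degree $2q-1$ on $[0,a]$, has a zero of order $q$ at $0$, and equals $1$ after $a$. By (A1), $x_0>0$ on some $[0,a']$ with $1/a'$ moderate. The function $(1-\chi_{a'})x_0\ge0$ is then equal to $-g(y_u)$ for a moderate control $u$. Hence $(\mathcal P)$ has a unique solution, and there is a moderate $U$ such that $\mathcal J(u)\le\mathcal J(\bar u)$ implies $\|u-u_0\|\le U$.

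Fix a power of two $a<h$, with $1/a$ moderate, such that
$$
\|u-u_0\|\le U+1\quad\Longrightarrow\quad g(y_u)<0\text{ on }[0,a].\tag{3}
$$
The solution is unchanged if the constraint is imposed on $[a,T]$ only. Set
$$
K:=\{v\in L^2(0,T):D^{-q}v\ge0\text{ on }[a,T]\},\qquad v_a:=\chi_a^{(q)},\qquad\varphi_0:=(\chi_ax_0)^{(q)}.
$$
Since $D^{-q}v_a=1$ on $[a,T]$, the dual cone $K^+$ consists of the nonincreasing functions
$$
\mu(t)=\int_{[t,T]}\frac{(\tau-t)^{q-1}}{(q-1)!}\,d\eta(\tau),\tag{4}
$$
where $\eta$ is a nonnegative measure on $[a,T]$. Its mass is $\langle\mu,v_a\rangle$.

For a coercive self-adjoint operator $H$ and $\varphi\in L^2(0,T)$, consider the problem
$$
\mathrm{LCP}(H,\varphi):\qquad\mu\in K^+,\qquad v:=\varphi+H\mu\in K,\qquad\langle v,\mu\rangle=0.
$$
Its unique solution minimizes $\frac12\langle H\mu,\mu\rangle+\langle\varphi,\mu\rangle$ over $K^+$. The last condition means that $D^{-q}v=0$ on the support of $\eta$. If $\mu'$ solves $\mathrm{LCP}(H',\varphi')$, the usual monotonicity argument gives
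$$
\|\mu-\mu'\|\le\|H'^{-1}\|\big(\|\varphi-\varphi'\|+\|H-H'\|\,\|\mu\|\big).\tag{5}
$$

From now on, $H:=|\gamma|^{-2}G\mathcal A^{-1}G^*$. Both $H$ and $H^{-1}$ have moderate norm. The constraint on $u_0+u$ reads $\varphi_0+Gu\in K$, and $G$ is onto. Therefore
$$
\bar u=u_0+|\gamma|^{-2}\mathcal A^{-1}G^*\mu,\qquad-g(\bar y)=D^{-q}v\ \text{ on }[a,T],\tag{6}
$$
where $(\mu,v)$ solves $\mathrm{LCP}(H,\varphi_0)$. By (4), $\sup|\mu|$ is moderate. The function $\mu$ is a version of the alternative multiplier of [5, 3].

**Lemma 2.1.** *We have*
$$
H\mu(t)=\mu(t)+\int_0^t\kappa(t-\tau)\mu(\tau)\,d\tau+\int_0^T\mathbf c\,e^{t\mathbf A}\mathbf Me^{-\tau\mathbf A}\mathbf b\,\mu(\tau)\,d\tau.\tag{7}
$$
*Here $\kappa(t)=\sum_{j\ge1}\kappa_jt^{j-1}/(j-1)!$ is odd, the $\kappa_j$ are rational, and $|\kappa_j|\le2^{-j}$. The matrices $\mathbf b,\mathbf c,\mathbf M$ are moderate, and $\|\mathbf A^j\|\le8\rho$ for all $j$.*

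*Proof.* The control $u=\mathcal A^{-1}G^*\mu$ is characterized by
$$
u=-B^*p-\gamma^*\mu,\qquad\dot z=Az+Bu,\qquad-\dot p=A^*p+Qz+(cA^q)^*\mu,\tag{8}
$$
with $z(0)=0$ and $p(T)=Q_Tz(T)$. Moreover $Gu=-\gamma u-cA^qz$. So $Y=(z,p)$ satisfies $\dot Y=\mathbf AY+\mathbf b\mu$ and $H\mu=\mu+\mathbf cY$, where $\mathbf b,\mathbf c$ are rational and
$$
\mathbf A=\begin{pmatrix}A&-BB^*\\-Q&-A^*\end{pmatrix}.
$$
Dividing $p$ by $8\rho$ turns $\mathbf A$ into a matrix of norm at most $1/4$, which bounds its powers.

Consider the shooting matrix $p(0)\mapsto p(T)-Q_Tz(T)$, for $\mu=0$. Its inverse maps a linear final cost to the initial costate of the corresponding unconstrained problem. This inverse is moderate since $\mathcal A\succeq\mathrm{Id}$. Variation of constants gives (7), with $\kappa(t)=\mathbf ce^{t\mathbf A}\mathbf b$.

Let $\Gamma(s):=\sum_{j\ge0}cA^{q-1+j}Bs^{-j}$. Computing the transfer function of (8), we find
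$$
1+\sum_{j\ge1}\kappa_js^{-j}=|\gamma|^{-2}\,\Gamma(s)\Big(\mathrm{Id}+B^*(-s-A^*)^{-1}Q(s-A)^{-1}B\Big)^{-1}\Gamma(-s)^*.
$$
By transposition, this scalar function is even, so $\kappa$ is odd. For $|s|\ge1/2$, (2) gives $|\Gamma(s)-\gamma|\le|\gamma|/3$, and the matrix added to $\mathrm{Id}$ has norm at most $1/9$. The right-hand side therefore differs from $1$ by at most $(4/3)^2(9/8)-1=1$. Cauchy's estimates give $|\kappa_j|\le2^{-j}$. □

## 3 The Number of Interior Arcs

We denote by $\theta$ any constant of the form $(2q)^C$, and by $\Theta$ any constant of the form $(2q)^{Cq}$. A root of $\Theta$ of order at least $q$ is thus bounded by some $\theta$.

**Proposition 3.1.** *Let $J$ be an interval of length at most $h$, with its left end taken as origin. Let $x\in W^{q,\infty}(J)$ be nonnegative and let $\mu$ be monotone. Assume that $\eta:=(-D)^q\mu$ is a nonnegative measure on $\operatorname{int}J$, supported in $\{x=0\}$, and that*
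$$
x^{(q)}=f+\mu+\sum_{j\ge1}\kappa_jD^{-j}\mu,\qquad|\kappa_j|\le2^{-j},\tag{9}
$$
*with $f$ entire. Let $M\ge2$ bound $|\mu|$, $|x^{(j)}|$ for $j\le q$, and $|f^{(j)}(0)|$ for all $j$. Let $0<\varepsilon\le1/2$ and $\Lambda:=\log_2(M/\varepsilon)$. Then:*

(i) *The function $x$ exceeds $\varepsilon$ on at most $\theta\Lambda^3$ components of $\{x>0\}$.*

(ii) *The function $\mu$ is within $\varepsilon$, in $L^2(J)$, of a piecewise polynomial with at most $\theta\Lambda^3$ pieces, of degree at most $\theta\Lambda$.*

Invert (9) by means of (1) and apply $(-D)^q$. This gives
$$
\eta=Lx+w,\qquad L:=(-1)^q\sum_{j=0}^{2q}m_jD^{2q-j},\tag{10}
$$
$$
w(t)=\tilde f(t)+\int_0^tr(t-\tau)x(\tau)\,d\tau,\qquad r(t):=(-1)^q\sum_{j\ge0}m_{2q+1+j}\frac{t^j}{j!}.\tag{11}
$$
The entire function $\tilde f$ collects the contributions of $f$ and of $x(0),\dots,x^{(q-1)}(0)$. It satisfies $|\tilde f^{(j)}(0)|\le(2q+j+1)M$. On an interval where $x=0$, the function $w$ is the density of $\eta$.

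### 3.1 Local estimates

In this subsection we do not use (11), but only (10) with $w$ continuous. All intervals have their closure in $\operatorname{int}J$.

The function $x$ is $C^1$ in $\operatorname{int}J$. This is clear from (10) if $q\ge2$. If $q=1$, then $\dot x$ can only jump downwards and at zeros of $x$, which $x\ge0$ excludes. Hence $\dot x$ vanishes at every zero of $x$.

A *cluster* is a compact interval containing at least $q+1$ distinct zeros of $x$, including its two ends.

**Lemma 3.1.** *On a cluster $W$ we have $x\le(2|W|)^{2q}\max_Ww^+$.*

*Proof.* If $q$ is odd, take $q$ zeros in $W$ as double nodes. If $q$ is even, take the ends of $W$ as simple nodes and $q-1$ interior zeros as double nodes. In both cases the $2q$ nodes satisfy $(-1)^q\prod(t-\tau_i)\le0$ on $W$.

Mollify $x$ and subtract its Hermite interpolant in $\ker L$, which tends to zero. The resulting function $z$ vanishes at the nodes, and $Lz\ge-\max_Ww^+-o(1)$. Lemma A.1, applied to $(-1)^qL$, gives $z(t)=(-1)^qe(t)Lz(\tau)$ for some $\tau\in W$, where $-(2|W|)^{2q}\le(-1)^qe\le0$. Pass to the limit. □

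For an interval $W$ with ends $\alpha<\beta$, let $\psi_W(t):=(t-\alpha)(\beta-t)/|W|$ on $W$, extended by zero. On $W$ we have $|\dot\psi_W|\le1$ and $|D^j\psi_W^{2q}|\le(4q)^j\psi_W^{2q-j}$ for $j\le2q$.

**Lemma 3.2.** *Assume that $w\ge\omega>0$ on an interval $R$.*

(i) *If $W,W'\subset R$ are nonoverlapping intervals and $I$ is the interval between them, then*
$$
\omega\int_Ix\le\Theta\big(|W|^{-2q}\|x\|_W^2+|W'|^{-2q}\|x\|_{W'}^2\big).
$$

(ii) *If $x>0$ on an open interval $I\subset R$, then $\int_Ix\ge\omega|I|^{2q+1}/\Theta$. If moreover $L=(-1)^qD^{2q}$, then $\|x^{(q)}\|_I\ge\omega|I|^{q+1/2}/\Theta$.*

*Proof.* For $z\in H^q$ with compact support, (10) gives $\int z\,d\eta=\mathcal B(z,x)+\int wz$, where
$$
\mathcal B(z,x)=\int z^{(q)}x^{(q)}+\sum_{i=1}^{2q}\pm m_i\int z^{(\alpha_i)}x^{(\beta_i)},\qquad\alpha_i,\beta_i\le q,\quad\alpha_i+\beta_i=2q-i.
$$
Poincaré's inequality and $|J|\le h$ imply $\mathcal B(z,z)\ge0$.

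(i) Let $\psi=\psi_W$, $a_j:=\|\psi^jx^{(j)}\|_W$ and $X:=a_q+(102q^2)^qa_0$. Lemma A.2 gives $a_j\le(100q^2)^{j-q}X$. Since $x\,d\eta=0$ and $w\ge0$, we have $\mathcal B(\psi^{2q}x,x)\le0$.

Expand this expression by Leibniz's rule. In $\int(\psi^{2q}x)^{(\alpha)}x^{(\beta)}$, the term with $j$ derivatives on $\psi^{2q}$ is bounded by
$$
(4q^2)^ja_{\alpha-j}a_\beta\le25^{-j}\,100^{\alpha+\beta-2q}X^2.
$$
The term with $\alpha=\beta=q$ and $j=0$ equals $a_q^2$. All the others sum to at most $X^2/16$ in absolute value. Hence $a_q\le X/4$, and so $X\le\Theta a_0$. On the middle third $W_0$ of $W$ we obtain
$$
\|x^{(j)}\|_{W_0}\le\Theta|W|^{-j}\|x\|_W,\qquad j\le q.\tag{12}
$$
The same holds for $W'$.

Let $\vartheta$ be a $C^q$ cutoff which equals $1$ between $W_0$ and $W_0'$ and vanishes beyond them. Taking primitives of polynomial bumps, we can ensure that its $j$-th derivative is bounded by $\Theta|W|^{-j}$ on $W_0$ and by $\Theta|W'|^{-j}$ on $W_0'$. Then
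$$
\omega\int_Ix\le-\mathcal B(\vartheta^2x,x)\le\mathcal B(\vartheta x,\vartheta x)-\mathcal B(\vartheta^2x,x).
$$
The integrands on the right cancel outside $W_0\cup W_0'$, and (12) gives (i).

(ii) Let $\chi=\psi_I^{2q}$. Since $\eta=0$ on $I$, we have $\int\chi w=-\int xL^*\chi$. We conclude from $\int\chi\ge|I|^{2q+1}/\Theta$ and $|L^*\chi|\le\Theta$. In the particular case, use $\int\chi w=-\int\chi^{(q)}x^{(q)}$ and $\|\chi^{(q)}\|\le\Theta|I|^{q+1/2}$. □

We say that the zeros of $x$ are *$\ell$-dense* in an interval if each of its open subintervals of length $\ell$ contains one.

**Lemma 3.3.** *Assume that $0<\omega\le w\le6\omega$ on an interval $R$.*

(i) *If the zeros of $x$ are $\ell$-dense in $R$, then $x=0$ at all points of $R$ at distance more than $\theta\ell$ from its ends.*

(ii) *Let $0<\sigma\le1$. A family of nonoverlapping clusters in $R$, of length at least $\sigma$, on none of which $x$ vanishes identically, has at most $\theta\log_2(2/\sigma)$ elements.*

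*Proof.* (i) A point at distance at least $q\ell$ from the ends of $R$ lies in a cluster of length at most $(q+1)\ell$. By Lemma 3.1, $x\le\Theta\omega\ell^{2q}$ at such points.

Let $I$ be an open interval of length $\ell/2$, at distance at least $(q+\theta_1)\ell$ from the ends. Apply Lemma 3.2(i) with the two adjacent intervals of length $\theta_1\ell$. This gives
$$
\int_Ix\le\Theta\,\theta_1^{1-2q}\,\omega\ell^{2q+1}.
$$
Since $2q-1\ge q$, we can choose $\theta_1=(2q)^C$ so large that, by Lemma 3.2(ii), $I$ contains a zero.

Thus, after removing a length $(q+\theta_1)\ell$ at each end of $R$, the zeros are $\ell/2$-dense. Iterating, we find that they are dense beyond the distance $2(q+\theta_1)\ell$.

(ii) Consider the clusters of the family with length in $(\ell/2,\ell]$. Let $I$ be the interval between the first and the last of them. Lemmas 3.1 and 3.2(i) give $\int_Ix\le\Theta\omega\ell^{2q+1}$. By Lemma 3.2(ii), the zeros are $\Theta^{1/(2q+1)}\ell$-dense in $I$.

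By (i), $x$ then vanishes on $I$, except within $\theta\ell$ of its ends. So there are at most $4\theta+6$ such clusters. Sum over the dyadic values of $\ell$ between $\sigma$ and $1$. □

### 3.2 Proof of the bound on the number of arcs (Theorem 2.1)

*Proof of Proposition 3.1.* (i) Let $\tau_0<\tau_1<\cdots$ be those left ends of the components in question that are interior to $J$. They are at least $\varepsilon/M$ apart. It suffices to bound the number of the consecutive clusters $W_i:=[\tau_{qi},\tau_{q(i+1)}]$.

Set $\omega_i:=\max_{W_i}|w|$. By Lemma 3.1,
$$
\varepsilon<\max_{W_i}x\le\max_{W_i}w^+\le\omega_i.\tag{13}
$$
Truncate the Taylor series in (11) at an order $d\le\theta\Lambda$. On $\bigcup W_i$ we obtain
$$
\Big|w(t)-\pi(t)-\int_{\tau_0}^tr_d(t-\tau)x(\tau)\,d\tau\Big|\le\frac{\varepsilon}{100},
$$
where $\pi$ and $r_d$ are polynomials of degree less than $d$. All derivatives of $r_d$ are bounded by $2$ on $[-h,h]$.

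We now concentrate the effect of each cluster at one instant. Choose $s_i\in\operatorname{int}W_i$ with $|w(s_i)|\ge\omega_i/2$, and set
$$
P_i(t):=\int_{W_i}r_d(t-\tau)x(\tau)\,d\tau,\qquad z(t):=\pi(t)+\sum_{s_i<t}P_i(t).
$$
By (13), $|P_i^{(j)}|\le2|W_i|\omega_i$ on $J$ for all $j$. Moreover,
$$
|z-w|\le2|W_i|\omega_i+\varepsilon/100\le\omega_i/50\quad\text{on }W_i.
$$
In particular $|z(s_i)|\ge\omega_i/4$. So the jumps at $s_i$ of $z$ and of all its derivatives are bounded by $8|W_i|\,|z(s_i)|$. Lemma A.3 provides a continuous function $Y=z/\phi$, with at most $d$ intervals of monotonicity, such that
$$
|Y-w|\le\omega_i/20\quad\text{on }W_i.\tag{14}
$$

Since $|Y|\le CqM$, we can cut $\bigcup W_i$ into at most $\theta\Lambda^2$ intervals, on each of which either $|Y|\le\varepsilon/2$, or $2\omega\le|Y|\le4\omega$ for some $\omega>0$. All but $\theta\Lambda^2$ of the clusters lie in one of these intervals.

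By (13)-(14), an interval of the first kind contains no cluster $W_i$. On the union of the clusters contained in an interval of the second kind, (14) gives $\omega\le|w|\le6\omega$, and (13) shows that $w>0$. By Lemma 3.3(ii) with $\sigma=\varepsilon/M$, there are at most $\theta\Lambda$ such clusters. This proves (i).

(ii) Let $\sigma>0$ be small, and apply (i) at the level $\varepsilon':=\sigma(\sigma/2)^q$. On the components where $x$ exceeds $\varepsilon'$, the function $\mu$ is a polynomial of degree less than $q$. The rest of $J$ is a union $E$ of $n'\le\theta\log_2^3(M/\sigma)$ intervals, on which $x\le\varepsilon'$.

By (9), the function $v:=x^{(q)}$ has total variation at most $CM$. The $q$-th difference quotient of $x$ with step $\sigma$ is an average of $v$ over an interval of length $q\sigma$. It is bounded by $\sigma$ when that interval lies in $E$. Hence
$$
\|v\|_E^2\le M\int_E|v|\le Cn'qM^2\sigma.
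$$
We can therefore choose $\sigma$, with $\log_2(1/\sigma)\le\theta\Lambda$, so that $\|v\|_E\le\varepsilon/4$.

The function $\sum_jm_jD^{-j}(v\mathbf 1_{J\setminus E}-f)$ is then within $\varepsilon/2$ of $\mu$. On each interval of $E$ it is analytic, with $j$-th derivative bounded by $C(j+1)M$. Replace it there by a Taylor polynomial, and keep $\mu$ itself outside $E$. □

*Proof of Theorem 2.1.* Cut $[a,T]$ into at most $C\rho^3$ intervals of length at most $h$. On each of them, (6) and (7) show that $x=-g(\bar y)$ satisfies (9). Here $f$ is the sum of $\varphi_0$, the last term of (7), and the contribution of earlier times to the convolution.

Since the powers of $\mathbf A$ are bounded, all derivatives of $f$ have a common moderate bound. Proposition 3.1(i) therefore applies with a moderate $M$. By (3), $[0,a]$ meets only one interior arc. □

## 4 The Algorithm

The functions handled by the algorithm are piecewise polynomials with dyadic breakpoints and rational coefficients. Their *size* is their bit length. In this section, "polynomial" means bounded by an absolute power of the sum of $N$, $\rho$, $\log(1/\varepsilon)$ and the size of the input. "Moderate" means that the logarithm has such a bound.

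We solve the complementarity problem first for the identity, then for a small perturbation of it, and finally add an operator of finite rank.

### 4.1 Projection onto the constraint cone

Let $\Pi$ be the $L^2$ projection onto $K$.

**Proposition 4.1.** *Given a piecewise polynomial $\varphi$ and $\varepsilon>0$, one can compute in polynomial time a piecewise polynomial within $\varepsilon$ of $\Pi\varphi$.*

*Proof.* Add $a$ and the multiples of $h$ to the breakpoints of $\varphi$, and let $d\ge q$ bound its degree. Set $v:=\Pi\varphi$, $x:=D^{-q}v$ and $\mu:=v-\varphi\in K^+$. The measure $\eta$ in (4) has mass at most $\|\varphi\|\,\|v_a\|$.

On each piece contained in $[a,T]$, (10) holds with $L=(-1)^qD^{2q}$ and the known polynomial $w=-(-D)^q\varphi$. So section 3.1 applies.

Suppose that $\hat v$ is known, with $\|\hat v-v\|\le\delta$ and $\delta\ge\varepsilon$. Initially $\hat v=0$ and $\delta\ge\|\varphi\|$. We show how to halve $\delta$, with an output whose size is polynomially bounded independently of that of $\hat v$. This will prove the proposition.

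*Step 1: local tests.* For a dyadic interval $I$ with center $t_I$, let $3I$ be the concentric interval of triple length. Call $I$ *regular* if it, or one of its dyadic ancestors, has the following property: $3I$ is interior to a piece contained in $[a,T]$, and $|w-w(t_I)|\le|w(t_I)|/2$ on $3I$. This is decided by Sturm sequences.

If $I\not\subset[0,a]$ is not regular, then either $3I$ contains a breakpoint, or $w\not\equiv0$ has a complex root within $8d|I|$ of $t_I$. So there are polynomially many such intervals of each length.

For regular $I$, set $\chi_I:=(2\psi_{3I}/|I|)^q$, which is at least $1$ on $I$, and
$$
b(I):=|I|^{q-1/2}\!\int\chi_I\,d\eta=|I|^{q-1/2}\langle\chi_I^{(q)},v-\varphi\rangle,\qquad s(I):=|I|^{q+1/2}w(t_I).
$$
Define $\hat b(I)$ by replacing $v$ with $\hat v$. There is a constant $\Theta_1=(2q)^{Cq}$ with the following properties:

1. $|\hat b(I)-b(I)|\le\Theta_1\delta$.
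2. If $x\equiv0$ on $3I$, then $b(I)\le\Theta_1s(I)$.
3. If $s(I)>0$ and $\|v\|_{3I}\le s(I)/\Theta_1$, then $x\equiv0$ on $I$.

The first follows from the Cauchy-Schwarz inequality, and the second from $\eta=w$ on $3I$. For the third, Lemma 3.2(ii) shows that the zeros of $x$ are $(\Theta/\Theta_1)^{1/(q+1/2)}|I|$-dense in $3I$. Lemma 3.3(i) then applies if $\Theta_1$ is large enough.

*Step 2: the mesh.* Let $\ell_0$ be a power of two such that $1/\ell_0$ is moderate, all breakpoints are multiples of $\ell_0$, and $\ell_0\|\varphi\|^2\|v_a\|^2\le\varepsilon^2$. Starting from the unit intervals, bisect $I$ unless $I\subset[0,a]$, or $|I|=\ell_0$, or $I$ is regular and passes one of the tests
$$
\text{(a)}\quad\hat b(I)\le3\Theta_1^2\delta;\qquad\qquad\text{(b)}\quad\|\hat v\|_{3I}\le\delta\ \text{ and }\ s(I)\ge2\Theta_1\delta.
$$
By properties 1 and 3, every final interval satisfies
$$
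x\equiv0\text{ on }I\qquad\text{or}\qquad|I|^{q-1/2}\eta(\operatorname{int}I)\le\Theta\delta.\tag{15}
$$

We claim that the number $n_0$ of final intervals is polynomial. There are polynomially many lengths, and polynomially many maximal regular intervals $I_0$ are reached. Fix one of them, and consider the bisected intervals $I\subset I_0$ of a given length. Since (a) fails, $b(I)>2\Theta_1^2\delta$, so $3I$ meets $\operatorname{supp}\eta$.

Suppose that $w\le0$ on $3I_0$. By Lemma 3.1, $x$ vanishes on every cluster in $3I_0$, and then $\eta=0$ in the interior of that cluster. Thus $\operatorname{supp}\eta$ has at most $q+1$ points in $3I_0$, and there are at most $Cq$ intervals $I$.

Suppose that $w>0$ on $3I_0$. Then $x\not\equiv0$ on $3I$, since otherwise property 2 would imply (b). So $3I$ contains a boundary point of $\{x>0\}$. Select one such point for every fifth interval $I$, and group the selected points by $q+2$. We obtain nonoverlapping clusters, of length at least $\ell_0$, on which $x\not\equiv0$. By Lemma 3.3(ii), there are at most $\theta\log_2(2/\ell_0)$ intervals $I$. The claim follows.

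*Step 3: Ritz approximation.* Divide each final interval into $n_1$ equal cells, with $n_1$ a power of two. Let $V$ be the space of possibly discontinuous piecewise polynomials of degree at most $d$ on this mesh. For $v'\in K$,
$$
\|v'-\varphi\|^2-\|v-\varphi\|^2=\|v'-v\|^2+2\int D^{-q}v'\,d\eta\ \ge\ \|v'-v\|^2.\tag{16}
$$

We construct a competitor $v'\in V\cap K$. On cells where $x\equiv0$, set $v'=v=0$. On any other cell $I$, write $\eta_I:=\eta(\operatorname{int}I)$, and let $\mu_I$ be the $L^2(I)$ projection of $\mu$ onto polynomials of degree less than $q$. By (4), $|\mu_I-\mu|\le\Theta|I|^{q-1}\eta_I$ a.e. on $I$.

By orthogonality, the $q$-th primitive of $\mu_I-\mu$ on $I$ vanishes to order $q$ at both ends. Its modulus is therefore at most $\beta_I:=\Theta|I|^{q-1}\eta_I\psi_I^q$. Set $v':=\varphi+\mu_I+\beta_I^{(q)}$ on $I$.

Then $D^{-q}v'-x$ vanishes to order $q$ at all mesh points, and on such a cell
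$$
0\le D^{-q}v'-x\le\Theta|I|^{2q-1}\eta_I,\qquad|v'-v|\le\Theta|I|^{q-1}\eta_I.
$$
Hence $v'\in K$. Summing over the cells where $x\not\equiv0$ and using (15), we bound the left side of (16) by
$$
\Theta\sum_I|I|^{2q-1}\eta_I^2\le\Theta\,n_0\,n_1^{1-2q}\,\delta^2.
$$
This is at most $\delta^2/100$ for some $n_1\le\theta n_0$. So $V$ has polynomial dimension.

Finally, minimize $\|v'-\varphi\|^2$ over the intersection of $V\cap K$ with a large ball of moderate radius. Membership is decided by Sturm sequences. The set contains a ball centered at $v_a$ whose radius has a moderate inverse. By Lemma A.4 and (16), we obtain in polynomial time a function within $\delta/2$ of $v$. □

### 4.2 Proof of polynomial-time solvability (Theorem 2.2)

Cut $[0,T]$ into cells at $a$ and at the multiples of $h$. Let $\kappa_d$ be the Taylor polynomial of $\kappa$ of degree $d$, where $d$ is polynomially bounded. Let $S$ be the integral operator with kernel $\frac12\kappa_d(|t-\tau|)$ when $t,\tau$ lie in the same cell, and zero otherwise. It is self-adjoint, $\|S\|\le h$, and it can be applied exactly to piecewise polynomials.

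**Lemma 4.1.** *For piecewise polynomial $\varphi$, the solution $\mu$ of $\mathrm{LCP}(\mathrm{Id}+S,\varphi)$ can be computed within $\varepsilon$ in polynomial time.*

*Proof.* The solution is the fixed point of $\mu\mapsto(\Pi-\mathrm{Id})(\varphi+S\mu)$, which is a contraction of ratio at most $h$. By Proposition 4.1, one step reduces an error $8\delta$ to $\delta$. We must prevent the size of the iterates from growing. It suffices to replace any $\hat\mu$ with $\|\hat\mu-\mu\|\le\delta$ by a function within $4\delta$ of $\mu$, whose size is polynomially bounded independently of $\hat\mu$.

Since $\kappa_d$ is odd, on a cell $J$ with left end $t_0$ we have
$$
S\mu(t)=\int_{t_0}^t\kappa_d(t-\tau)\mu(\tau)\,d\tau-\frac12\int_J\kappa_d(t-\tau)\mu(\tau)\,d\tau.
$$
The last term is a polynomial. So Proposition 3.1(ii) applies, with a moderate $M$, on each piece of $\varphi$ within a cell of $[a,T]$. On $[0,a]$, $\mu$ is a polynomial.

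Hence there are a computable, polynomially bounded integer $n_2$ and a function $\mu^\circ$ such that $\|\mu^\circ-\mu\|\le\delta$ and $\mu^\circ$ has at most $n_2$ polynomial pieces, of degree at most $n_2$. As $\sup|\mu|$ is moderate, we may assume that its breakpoints are multiples of $2^{-n_2}$. Indeed, it suffices to set the approximant to zero on the grid intervals that contain an original breakpoint, and to increase $n_2$.

Starting from the unit intervals, bisect $I$ if $|I|>2^{-n_2}$ and the squared $L^2(I)$ distance from $\hat\mu$ to polynomials of degree $n_2$ exceeds $\delta^2/n_2$. At each level, at most $n_2$ intervals have a breakpoint of $\mu^\circ$ in their interior. Since $\|\hat\mu-\mu^\circ\|\le2\delta$, at most $4n_2$ others are bisected. The final mesh thus has polynomial size.

Project $\hat\mu$ onto the piecewise polynomials of degree $n_2$ on this mesh. The squared error is at most $\delta^2$ in total on the intervals with an interior breakpoint of $\mu^\circ$, and at most $4\delta^2$ on the others. Since $1+\sqrt5<4$, rounding the coefficients gives the required function. □

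Let $V_0$ be the space of piecewise polynomials of degree at most $d$ on the cells, and $P$ the orthogonal projection onto it.

**Lemma 4.2.** *Let $F=PFP$ be self-adjoint and given by a rational matrix. Assume that $\mathrm{Id}+S+F$ is positive definite, with a moderate inverse. Then for $\varphi\in V_0$, problem $\mathrm{LCP}(\mathrm{Id}+S+F,\varphi)$ can be solved within $\varepsilon$ in polynomial time.*

*Proof.* Take a moderate integer $\beta\ge\|F\|+1$. We add to $\mathrm{Id}+S$ first $\beta P$, and then $F-\beta P$. It thus suffices to pass from an operator $H_1$ to $H_2=H_1+F'$ in the following situation: $H_1,H_2$ are positive definite with moderate norms and inverses, and $F'=PF'P$ satisfies $F'\succeq P$ or $F'\preceq-P$.

For $b\in V_0$, set
$$
\begin{aligned}
\Phi(b)&:=\min_{\mu\in K^+}\Big\{\tfrac12\langle H_1\mu,\mu\rangle+\langle\varphi+F'b,\mu\rangle\Big\}-\tfrac12\langle F'b,b\rangle\\
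&\phantom{:}=\min_{\mu\in K^+}\Big\{\tfrac12\langle H_2\mu,\mu\rangle+\langle\varphi,\mu\rangle-\tfrac12\langle F'(b-\mu),b-\mu\rangle\Big\}.
\end{aligned}
$$
The algorithm for $H_1$ approximates $\Phi(b)$ and the minimizer $\mu(b)$ in polynomial time.

If $F'\succeq P$, the first expression shows that $\Phi$ is strongly concave. If $F'\preceq-P$, the second shows that it is strongly convex. In both cases the modulus has a moderate inverse.

We have $\nabla\Phi(b)=F'(P\mu(b)-b)$. At the critical point, $b=P\mu(b)$, so $\mu(b)$ solves $\mathrm{LCP}(H_2,\varphi)$ and $b$ is moderate. Lemma A.4 approximates this point in polynomial time, and (5) controls the resulting error on $\mu(b)$. □

*Proof of Theorem 2.2.* Let $0<\varepsilon_2<\varepsilon_1$ be chosen below. Since $\kappa$ is odd,
$$
\kappa(t-\tau)\mathbf 1_{\tau<t}-\tfrac12\kappa(|t-\tau|)=\tfrac12\kappa(t-\tau).
$$
By (7), up to the truncation error in $\kappa_d$, the kernel of $H-\mathrm{Id}-S$ is therefore entire on each product of two cells. All its derivatives have a common moderate bound there. The same holds for $\varphi_0$ on each cell.

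Taylor expansion, rounding and symmetrization give a rational self-adjoint $F=PFP$ and $\varphi\in V_0$ such that
$$
\|H-(\mathrm{Id}+S+F)\|\le\varepsilon_2,\qquad\|\varphi-(\varphi_0-\varepsilon_1v_a)\|\le\varepsilon_2.
$$
The degree $d$ and the computing time are polynomial in $N$, $\rho$ and $\log(1/\varepsilon_2)$. Indeed, we only need the exponentials $e^{t\mathbf A}$ for $|t|\le8\rho^3$, and the moderate inverse of the shooting matrix in Lemma 2.1.

Let $u'$ be the control associated by (6) with the solution of $\mathrm{LCP}(H,\varphi_0-\varepsilon_1v_a)$. Then $g(y_{u'})\le-\varepsilon_1$ on $[a,T]$. By (5), $\|u'-\bar u\|\le M\varepsilon_1$, where $M=2^{(N\rho)^C}$.

Solve $\mathrm{LCP}(\mathrm{Id}+S+F,\varphi)$ within $\varepsilon_2$ by Lemma 4.2. Insert the result in (6), and integrate (8) by Taylor series. We obtain a piecewise polynomial $u$ with $\|u-u'\|\le M\varepsilon_2$.

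Choose $\varepsilon_1=2^{-k}M^{-C}$ and $\varepsilon_2=\varepsilon_1M^{-C}$, with $C$ large enough. Then $u$ satisfies the constraint on $[a,T]$, and on $[0,a]$ by (3). Both error bounds hold, also after the time change leading to (2) is undone. □

## 5 Hardness for Large Zeros

When the zeros are large, a linear final cost can encode a trigonometric sum with exponentially large frequencies. Positivity questions for such sums are a known source of NP-hardness [15, 1]. We give a direct reduction.

*Proof of Theorem 2.3.* Consider a graph with vertices $1,\dots,\nu$ and $e$ edges, and an integer $1\le k_0\le e$. Deciding whether some cut has at least $k_0$ edges is NP-complete [9]. Let $b:=100e$ and
$$
\Psi(t):=k_0-\frac12-\sum_{\text{edges }ij}\frac{1-\cos(b^it)\cos(b^jt)}2 .
$$
We have $|\Psi|\le e$. The sum is affine in each cosine, so it never exceeds the size of a maximum cut. If there is no cut with at least $k_0$ edges, then $\Psi\ge0$.

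Otherwise, describe such a cut by angles $\alpha_i\in\{0,\pi\}$, and set $t_*:=2\pi/b+\sum_i\alpha_ib^{-i}$. Modulo $2\pi$, each $b^it_*$ is within $2\pi/b$ of $\alpha_i$, so $\Psi(t_*)\le-0.4$. Hence $\Psi\le-1/4$ on $[t_*-\sigma,t_*+\sigma]\subset(0,1)$, where $\sigma:=1/(10eb^\nu)$.

Let $\mathcal O$ be the set of the frequencies $|b^i\pm b^j|$ over all edges. The Laplace transform of $\Psi$ is $R(s)/Z(s)$, where
$$
Z(s):=s\prod_{\Omega\in\mathcal O}(s^2+\Omega^2),\qquad\deg R<\deg Z.
$$
Both polynomials have rational coefficients, computable in polynomial time. With $n:=\deg Z+1$ and $y:=(z,\dot z,\dots,z^{(n-1)})$, consider
$$
\min\ \tfrac12\int_0^1u^2\,dt+\beta\,R(D)z(1)\quad\text{subject to}\quad z^{(n)}=u,\quad y(0)=0,\quad\xi:=Z(D)z\ge-1 .
$$
This problem satisfies (A0)-(A2) with $\rho=m=q=1$, and
$$
R(D)z(1)=\int_0^1\Psi(1-t)\,\xi(t)\,dt.
$$

Every $\xi\in H^1(0,1)$ with $\xi(0)=0$ is produced by a control. It is obtained by applying to $\dot\xi$ the operators $\mathrm{Id}-\Omega\sin(\Omega\,\cdot)*$, for $\Omega\in\mathcal O$, whose transfer functions are $s^2/(s^2+\Omega^2)$. Thus $\|u\|\le\|\dot\xi\|\prod(1+\Omega)$. Choose
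$$
\beta:=\Big(4(e+2)\sigma^{-2}\prod_{\Omega\in\mathcal O}(1+\Omega)\Big)^2,
$$
an integer of polynomial bit length.

If there is no cut with at least $k_0$ edges, then $\Psi\ge0$ and $\xi\ge-1$, so the value is at least $-\beta e$.

If there is one, take for $\xi$ the nonnegative hat function with center $1-t_*$, half-width $\sigma$ and integral $4(e+2)$. Its cost is at most $\beta/2-\beta(e+2)<-\beta e-3$.

An approximation of the value within $1$ distinguishes the two cases. □

**Remark 5.1.** Multiply the time and the cost of these instances by $2n\max\mathcal O$. By Remark 2.1, (A2) and (A3) then hold with $\rho=1$, except for the bound on $T$. So, unless P = NP, the polynomial dependence on the horizon in Theorem 2.2 cannot be replaced by a polynomial dependence on its bit length either.

## A Technical lemmas

The first lemma is Pólya's mean value theorem [16], with explicit constants.

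**Lemma A.1.** *Let $\mathcal M$ be a monic differential operator of order $2q$, with constant real coefficients bounded by $1$. Let $\tau_1,\dots,\tau_{2q}$ be nodes, counted with multiplicity, in a compact interval $W$ with $|W|\le h$. Then Hermite interpolation at these nodes is uniquely solvable in $\ker\mathcal M$. The solution $e$ of $\mathcal Me=1$ vanishing at the nodes has the sign of $\prod(t-\tau_i)$, and $|e|\le(2|W|)^{2q}$ on $W$. If $z\in C^{2q}(W)$ vanishes at the nodes and $t\in W$, then $z(t)=e(t)\mathcal Mz(\tau)$ for some $\tau\in W$.*

*Proof.* The characteristic roots have modulus at most $2$. Taking the origin in $W$, we have
$$
(D-\alpha)^2+\beta^2=(D-\alpha-\beta\tan\beta t)(D-\alpha+\beta\tan\beta t).
$$
So $\mathcal M=(D-a_{2q})\cdots(D-a_1)$, with smooth real functions $|a_i|\le3$.

By Rolle's theorem, each factor lowers the number of zeros by at most one. This gives unique solvability, and shows that $e$ has no further zeros. Deforming the $a_i$ to $0$ gives the sign of $e$.

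Each function $(D-a_j)\cdots(D-a_1)e$, $0\le j<2q$, vanishes somewhere in $W$. Its maximum modulus is thus at most $2|W|$ times that of the next one, which gives the bound on $e$.

Finally, if $t$ is not a node, apply Rolle's theorem to $z-z(t)e/e(t)$, which has $2q+1$ zeros. □

**Lemma A.2.** *Let $x\in H^q(W)$, $a_j:=\|\psi_W^jx^{(j)}\|_W$ and $\lambda>0$. Then $a_j\le\lambda^{j-q}a_q+(\lambda+2q^2)^ja_0$ for $0\le j\le q$.*

*Proof.* By density we may assume that all $a_j$ are positive. Integration by parts gives $a_j^2\le a_{j-1}(a_{j+1}+2qa_j)$ for $0<j<q$. So the ratios $r_j:=a_j/a_{j-1}$ satisfy $r_j\le r_{j+1}+2q$.

If $r_{j+1},\dots,r_q\ge\lambda$, then $a_j\le\lambda^{j-q}a_q$. Otherwise $r_1,\dots,r_j\le\lambda+2q^2$, and $a_j\le(\lambda+2q^2)^ja_0$. □

**Lemma A.3.** *Let $z$ be left-continuous on an interval of length at most $h$, and polynomial of degree less than $d$ between finitely many interior points $s_i$. Assume that the jump of $z^{(j)}$ at $s_i$ is bounded by $\delta_i|z(s_i)|$ for all $0\le j<d$, with $\sum\delta_i\le8h$. Then there is a function $\phi$, with $|\phi-1|\le1/100$, such that $z/\phi$ is continuous and has at most $d$ intervals of monotonicity.*

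*Proof.* The vector $Z=(z,\dots,z^{(d-1)})$ satisfies $\dot Z=\mathbf NZ$ between the $s_i$, where $\mathbf N$ is the upper shift. At $s_i$ it is multiplied by a lower triangular matrix $\mathrm{Id}+b_ie_1^*$, with $|b_i|_\infty\le\delta_i$.

Let $\Phi$ be the fundamental matrix of this system, equal to $\mathrm{Id}$ at the left end. In the $\ell^\infty$ operator norm, $\|\Phi-\mathrm{Id}\|\le\exp(9h)-1\le1/100$. So the leading principal minors of $\Phi$ are positive. We may write $\Phi=\mathbf L\mathbf U$, where $\mathbf L$ is lower triangular with positive diagonal and $\mathbf U$ is upper triangular with unit diagonal.

Since the jumps are lower triangular, $\mathbf U$ is continuous. Between jumps, $\dot{\mathbf U}\mathbf U^{-1}$ is the strictly upper triangular part of $\mathbf L^{-1}\mathbf N\mathbf L$. Hence $Y:=\mathbf L^{-1}Z$, which is $\mathbf U$ applied to a constant vector, is continuous and satisfies
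$$
\dot Y_j=\frac{\mathbf L_{j+1,j+1}}{\mathbf L_{jj}}\,Y_{j+1}\quad(j<d),\qquad\dot Y_d=0.
$$
By downward induction, each $Y_j$ is identically zero or has at most $d-j$ zeros. Since $Y_1=z/\Phi_{11}$, we may take $\phi=\Phi_{11}$. □

The last lemma is the form of the ellipsoid method that we use; see [10, Theorem 4.3.13].

**Lemma A.4.** *Let a convex body in $\mathbb R^d$ contain a given ball of radius $1/M$ and lie in the ball of radius $M$ about the origin. Let $\Phi$ be convex on $\mathbb R^d$ and $M$-Lipschitz on the body. Given a membership oracle and an oracle approximating $\Phi$, one can compute a rational point within $\varepsilon$ of a point of the body whose value is within $\varepsilon$ of the minimum. The number of bit operations, and the number and size of the queries, are polynomial in $d$, $\log(M/\varepsilon)$ and the size of the given center.*
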